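\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark*}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\SRAR}{\mathrm{SRAR}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\pto}{\overset{p}{\to}}

\begin{document}

\title{\textsc{Quantile Autoregressions for Noncausal Models\\ with Arbitrary Tails}}
\author{Claude}
\date{Autonomous unpublished manuscript}
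\maketitle

\begin{abstract}
We derive the limit theory of the quantile autoregression estimator in purely causal and purely noncausal models. The only tail condition is the logarithmic moment needed for stationarity. The exact rate of the slopes is $(\sum_t\eps_t^2)^{1/2}$, one family of laws describes all limits, and the slope process has a nonsingular Gaussian limit if and only if the innovations are attracted to the normal law. This corrects and extends the main theorem of Hecq and Sun (2019). For an infinite mean we also obtain the limit of the estimator in a misspecified time direction, and conditions under which their selection criterion is consistent.
\end{abstract}

\section{Motivation}

Noncausal autoregressions with heavy-tailed innovations are simple models of bubbles. Hecq and Sun (2019, 2021) choose between a causal and a noncausal specification by fitting a quantile autoregression in each time direction and comparing the sums of rescaled absolute residuals (SRAR). Their main result, Theorem~3 of the 2019 paper, concerns regularly varying innovations of index $\alpha\in(0,2)$. It asserts that the slopes converge at rate $a_T\sqrt T$, where $a_T$ is the order of the largest of $T$ innovations.

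The closest earlier work is Davis, Knight and Liu (1992). For the median, and for innovations in a stable domain of attraction, they obtain the rate $a_T$ and a limit that minimizes a Poisson series. Davis (1996) extends this to ARMA models, and Andrews, Calder and Davis (2009) treat stable maximum likelihood in noncausal models. Under a finite variance the quantile process is asymptotically Gaussian (Koul and Saleh, 1995; Koenker and Xiao, 2006), which Jin (2023) uses to test for noncausality. Ling (2005), Wu and Cui (2018) and She, Dai and Ling (2025) recover normal limits under heavy tails by weighting or trimming, and hence by changing the estimator. For the ordinary estimator, the limit theorems known to us all assume a domain of attraction.

Our aim is to remove that assumption. We give the exact rate and the joint limit law across quantiles for all tails compatible with stationarity, together with a necessary and sufficient condition for a Gaussian limit. Specialized to regular variation, the result shows that the rate $a_T\sqrt T$ is incorrect. Since model selection also involves a wrongly specified fit, we then treat that fit when the mean is infinite.

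Section~2 sets out the models. Section~3 contains the main theorem. Section~4 studies the SRAR criteria and Section~5 the binding functions. Section~6 concludes. Proofs are collected in the Appendix.

\section{Causal and noncausal autoregressions}

Let $\eps_t$ be i.i.d.\ with distribution function $F$. The mixed model MAR($r,s$) is
\begin{equation}\label{mar}
\pi(L)\phi(L^{-1})y_t=\eps_t ,
\end{equation}
where $L$ is the lag operator, and $\pi(z)=1-\sum_{i\le r}\pi_iz^i$ and $\phi(z)=1-\sum_{i\le s}\phi_iz^i$ have no zeros in $|z|\le1$. Its stationary solution is
\[
y_t=\sum_{j\in\mathbb Z}\gamma_j\eps_{t-j},\qquad \sum_j\gamma_jz^j=\frac1{\pi(z)\phi(z^{-1})}\quad(|z|=1).
\]
The $\gamma_j$ decay geometrically, so the series converges when $E\log^+|\eps_t|<\infty$. Unless both polynomials are constant, there is no strictly stationary solution without this moment (Brockwell and Lindner, 2010).

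In the purely noncausal model of order $p$ we have $\pi\equiv1$ and $s=p$. Write $\bphi=(\phi_1,\dots,\phi_p)'$ and $1/\phi(z)=\sum_{j\ge0}c_jz^j$, with $c_j=0$ for $j<0$. Then
\begin{equation}\label{ncar}
y_t=X_t'\bphi+\eps_t,\qquad X_t:=(y_{t+1},\dots,y_{t+p})'=\sum_{j\ge1}C_j\eps_{t+j},
\end{equation}
where $C_j:=(c_{j-1},\dots,c_{j-p})'$. The vectors $C_1,\dots,C_p$ form a basis of $\R^p$, so $\Omega:=\sum_jC_jC_j'$ is positive definite. The companion matrix of $\phi$ maps $C_j$ to $C_{j+1}$. If $\phi_p\ne0$ it is invertible, and any $p$ consecutive $C_j$ form a basis. Results for (\ref{ncar}) transfer to purely causal models by time reversal.

\section{QCAR \& QNCAR}

Let $\rho_\tau(x)=x(\tau-I(x<0))$. The quantile noncausal autoregression (QNCAR) estimator $(\hat\theta_0(\tau),\hat\bphi(\tau))$ is any measurable minimizer of
\[
\SRAR_N(\tau,\theta_0,\beta):=\sum_{t=1}^T\rho_\tau(y_t-\theta_0-X_t'\beta).
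\]
The quantile causal autoregression (QCAR) uses $y_{t-1},\dots,y_{t-p}$ as regressors. Its objective is $\SRAR_C$ and its slope estimator is $\hat\beta_C(\tau)$. The two minima are denoted by $\SRAR_N(\tau)$ and $\SRAR_C(\tau)$.

\subsection{QNCAR with arbitrary tails}

Fix a compact interval $\cT\subset(0,1)$ of positive length. Put $q_\tau=F^{-1}(\tau)$, $f_\tau=F'(q_\tau)$ and
\[
V_T:=\Big(\sum_{t=1}^T\eps_t^2\Big)^{1/2},\qquad
\hat v_T(\tau):=\Big(\sqrt T(\hat\theta_0(\tau)-q_\tau),\;V_T(\hat\bphi(\tau)-\bphi)\Big).
\]

The limit laws are indexed by the relative sizes of the largest shocks. Let $\W$ be the set of sequences $w=(w_k)_{k\in\mathbb Z\setminus\{0\}}$ with
\[
w_1\ge w_2\ge\dots\ge0,\qquad w_{-1}\le w_{-2}\le\dots\le0,\qquad \sigma_w^2:=1-\sum_kw_k^2\ge0 .
\]
It is compact under coordinatewise convergence. Since $|w_k|\le|k|^{-1/2}$, this is the same as uniform convergence. Let $W_T\in\W$ list the positive and the negative values among $\eps_1/V_T,\dots,\eps_T/V_T$, padded with zeros. Throughout, $0/0=0$.

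Take $e_{kj}$ with law $F$, a standard Brownian bridge $B_0$ and a $p$-dimensional standard Brownian bridge $B$, all independent. With $D_\tau(e,x):=\rho_\tau(e-q_\tau-x)-\rho_\tau(e-q_\tau)$, define
\begin{equation}\label{Z}
Z_w(\tau,u):=\sum_{k\ne0}\sum_{j\ge1}D_\tau(e_{kj},w_kC_j'u)-\sigma_w\,u'\Omega^{1/2}B(\tau)+\tfrac12\sigma_w^2f_\tau\,u'\Omega u .
\end{equation}
The series comes from the shocks that remain visible at scale $V_T$. The other two terms come from all the remaining shocks. A random $w$, and any variable accompanying it, is always taken independent of $(e_{kj},B,B_0)$.

\begin{theorem}[Asymptotics for arbitrary tails]\label{main}
Let $y_t$ follow (\ref{ncar}) and assume:
\begin{enumerate}
\item[(A1):] The $\eps_t$ are i.i.d.\ with $E\log^+|\eps_t|<\infty$. If their variance is finite, their mean is zero.
\item[(A2):] $F$ has a continuous positive derivative on an open interval containing $\{q_\tau:\tau\in\cT\}$.
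\item[(A3):] $\phi(z)$ has no zeros in $|z|\le1$, and $\phi_p\neq0$.
\end{enumerate}
For each $w\in\W$ and $\tau\in\cT$, the function $Z_w(\tau,\cdot)$ has almost surely a unique minimizer $\xi_w(\tau)$. With $v_w(\tau):=(B_0(\tau)/f_\tau,\,\xi_w(\tau))$, the following hold.
\begin{enumerate}
\item[(i)] $\sup_{\tau\in\cT}|\hat v_T(\tau)|=O_p(1)$. The rate is exact: $(V_T|\hat\bphi(\tau)-\bphi|)^{-1}=O_p(1)$ for each $\tau\in\cT$.
\item[(ii)] For all $\tau_1,\dots,\tau_m\in\cT$ and every bounded continuous $h$,
\[
E\,h\big(W_T,\hat v_T(\tau_1),\dots,\hat v_T(\tau_m)\big)-E\,h\big(W_T,v_{W_T}(\tau_1),\dots,v_{W_T}(\tau_m)\big)\to0 .
\]
\item[(iii)] Let $a_T>0$ be constants. Along any subsequence on which $(W_T,V_T/a_T)\Rightarrow(w,V)$ in $\W\times[0,\infty]$, we have jointly $\hat v_T\Rightarrow v_w$ in finite-dimensional distributions. The convergence holds in the supremum norm on $\cT$ if, almost surely,
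\begin{equation}\label{U}
\sigma_w>0\qquad\text{or}\qquad\limsup_{|k|\to\infty}|kw_k|/\log|k|=\infty .
\end{equation}
\item[(iv)] The finite-dimensional distributions of $V_T(\hat\bphi(\cdot)-\bphi)$ converge to nonsingular Gaussian laws if and only if $E[\eps_t^2I(|\eps_t|\le x)]$ is slowly varying in $x$. In that case the process converges weakly in the supremum norm to $\Omega^{-1/2}B(\tau)/f_\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

The centring in (A1) does not affect the slope estimator. By compactness, every subsequence has a further subsequence to which (iii) applies. Describing all subsequential limits by the extreme terms plus a normal remainder is an idea from the theory of i.i.d.\ sums (LePage, Woodroofe and Zinn, 1981; Cs\"org\H{o}, Haeusler and Mason, 1988). An additional difficulty here is that the same variables make up the errors, the regressors and the random rate.

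\begin{remark*}
A random rate cannot be avoided. Suppose $P(|\eps_t|>x)$ is slowly varying, for instance equal to $(\log x)^{-2}$ for large $x$. Then $\max_t|\eps_t|/V_T\pto1$ (Darling, 1952), so every limit $w$ has a single nonzero entry, equal to $\pm1$. Slow variation also gives $P(a_T/M<\max_t|\eps_t|\le Ma_T)\to0$ for all constants $a_T$ and every $M$. By (i), no deterministic sequence is an exact rate.
\end{remark*}

\subsection{QNCAR with regularly varying innovations}

Hecq and Sun (2019) work under the first of the following conditions.
\begin{enumerate}
\item[(A4):] $P(|\eps_t|>x)$ is regularly varying of index $-\alpha$ with $0<\alpha<2$, and $TP(|\eps_t|>a_T)\to1$.
\item[(A5):] $P(\eps_t>x)/P(|\eps_t|>x)\to p_+\in[0,1]$ as $x\to\infty$.
\end{enumerate}
Let $\Gamma_k$ be the arrival times of a unit Poisson process. Independently of them, let $s_k$ be i.i.d.\ signs with $P(s_k=1)=p_+$.

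\begin{corollary}\label{rv}
Assume (A2)--(A4), where $\phi_p=0$ is now allowed. For each $\tau\in\cT$, both $a_T|\hat\bphi(\tau)-\bphi|$ and its reciprocal are $O_p(1)$. If (A5) also holds, then in finite-dimensional distributions
\begin{equation}\label{poisson}
a_T(\hat\bphi(\tau)-\bphi)\Rightarrow\argmin_{u}\sum_{k\ge1}\sum_{j\ge1}D_\tau\big(e_{kj},s_k\Gamma_k^{-1/\alpha}C_j'u\big),
\end{equation}
jointly with $\sqrt T(\hat\theta_0(\tau)-q_\tau)\Rightarrow B_0(\tau)/f_\tau$. The two limits are independent. For $\alpha>1$ the convergence holds in the supremum norm on $\cT$.
\end{corollary}

At the single level $\tau=1/2$, (\ref{poisson}) is the limit of Davis, Knight and Liu (1992).

\begin{remark*}
Corollary~\ref{rv} gives $a_T\sqrt T\,|\hat\bphi(\tau)-\bphi|\pto\infty$ under the assumptions of Theorem~3 of Hecq and Sun (2019). That theorem is therefore false for the slopes, although its intercept limit is correct. Its proof takes $\sum_ty_t^2$ to be of order $Ta_T^2$. This is the order for an integrated process (Knight, 1989); for a stationary process it is $a_T^2$.
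\end{remark*}

\section{SRAR and model selection under heavy tails}

\subsection{SRAR curves when the mean is infinite}

We now fit a QCAR($p$) to an arbitrary MAR($r,s$) process. The QNCAR is covered by exchanging $\pi$ and $\phi$. At slope $\beta$, the residual is a moving average with coefficients $d_j(\beta):=\gamma_j-\sum_{i\le p}\beta_i\gamma_{j-i}$. For $\kappa\in[0,1]$ set
\[
G(\kappa,\beta):=\sum_j\rho_\kappa(d_j(\beta)),\qquad g(\kappa):=\inf_\beta G(\kappa,\beta).
\]
To first order, the sample enters only through
\[
S_T:=\sum_{t=1}^T|\eps_t|,\qquad \mu_T:=\frac1{S_T}\sum_{t=1}^T\eps_t^+,\qquad\kappa_T(\tau):=\tau\mu_T+(1-\tau)(1-\mu_T).
\]

\begin{theorem}[Misspecified fits]\label{mis}
Let $y_t$ follow (\ref{mar}) and assume:
\begin{enumerate}
\item[(A6):] The $\eps_t$ are i.i.d.\ with $E\log^+|\eps_t|<\infty$ and $E|\eps_t|=\infty$.
\end{enumerate}
Then, for every compact interval $\cT\subset(0,1)$,
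\[
\sup_{\tau\in\cT}\sup_{\beta\in\R^p}\left|\frac{\min_{\theta_0}\SRAR_C(\tau,\theta_0,\beta)}{S_T\,G(\kappa_T(\tau),\beta)}-1\right|\pto0 .
\]
In particular, $\SRAR_C(\tau)/S_T-g(\kappa_T(\tau))\pto0$ uniformly on $\cT$.
\end{theorem}

Under (A4)--(A6) the behaviour of $\mu_T$ is classical. If $\alpha=1$, the weak law for truncated means gives $\mu_T\pto p_+$ (Feller, 1971, Section VII.7). If $\alpha<1$ and $0<p_+<1$, then $\mu_T\Rightarrow A/(A+A')$ for independent positive $\alpha$-stable variables $A$ and $A'$. This limit has a positive density on $(0,1)$.

\subsection{Consistency of the aggregate criterion}

The aggregate criterion of Hecq and Sun (2019) selects the noncausal model when
\[
\Delta_T:=\int_0^1\{\SRAR_C(\tau)-\SRAR_N(\tau)\}\,d\tau>0 .
\]
They support it by simulation. Breidt, Davis and Trindade (2001) use absolute deviations for a related identification problem under a finite variance.

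\begin{theorem}[Selection of the time direction]\label{sel}
Let $y_t$ follow (\ref{ncar}) under (A3).
\begin{enumerate}
\item[(i)] Under (A6), $P\{\SRAR_N(1/2)<\SRAR_C(1/2)\}\to1$. Moreover $c_\phi:=2g(1/2)-1>0$ and
\[
\Delta_T/S_T\ge c_\phi\min(\mu_T,1-\mu_T)-o_p(1).
\]
Hence $P(\Delta_T>0)\to1$ under (A4)--(A6) with $0<p_+<1$.
\item[(ii)] For every $\alpha\in(1,2)$ there is a symmetric law with a continuous positive density that satisfies (A4) and for which $P(\Delta_T<0)\to1$.
\end{enumerate}
\end{theorem}

For two-sided regularly varying tails, an infinite mean therefore guarantees consistency, and no index $\alpha\in(1,2)$ does.

\section{Binding functions}

Hecq and Sun (2019) explore the limit of the misspecified estimator numerically. When the mean is infinite, Theorem~\ref{mis} determines it.

\begin{corollary}\label{bind}
In Theorem~\ref{mis}, suppose $\mu_T\Rightarrow\mu$. Fix $\tau\in(0,1)$ and put $\kappa=\tau\mu+(1-\tau)(1-\mu)$. If $G(\kappa,\cdot)$ has almost surely a unique minimizer $\beta(\kappa)$, then $\hat\beta_C(\tau)\Rightarrow\beta(\kappa)$.
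\end{corollary}

As an example, fit a QCAR(1) to $y_t=\phi y_{t+1}+\eps_t$ with $0<\phi<1$. Here $G(\kappa,\beta)=\rho_\kappa(-\beta)+\rho_\kappa(1-\beta\phi)/(1-\phi)$, so
\[
\beta(\kappa)=\begin{cases}0,&\kappa<1-\phi,\\ 1/\phi,&\kappa>1-\phi,\end{cases}
\qquad g(\kappa)=\min\Big\{\frac{\kappa}{1-\phi},\frac{1-\kappa}{\phi}\Big\}.
\]

For Cauchy innovations $\kappa=1/2$. If $\phi\ne1/2$, the estimator thus converges in probability at every quantile. This includes the levels $0.1$ and $0.9$, where Hecq and Sun report non-convergence. Note that $\mu_T-1/2$ is of order $1/\log T$ in this case.

For $\alpha<1$ and $0<p_+<1$ the limit can be random. If $1-\phi$ lies strictly between $\tau$ and $1-\tau$, both $0$ and $1/\phi$ have positive limiting probability, so there is no deterministic binding function.

\section{Conclusions}

The quantile autoregression estimator has a single limit theory for all tails compatible with stationarity. Its Gaussian and Poisson limits are special cases of (\ref{Z}). When the mean is infinite, misspecified fits also have explicit limits, and the median SRAR identifies the time direction.

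We have not settled the aggregate criterion when one tail dominates. In the example of Section~5, $\int_0^1g=1/2$, so $\Delta_T=o_p(S_T)$ when $\mu_T\pto1$. Deciding that case requires a second-order expansion.

\appendix
\section*{Appendix}

The letters $C$ and $c$ denote positive constants. Under (A2), $\tau\mapsto q_\tau$ is a homeomorphism from $\cT$ onto an interval $\cQ$. Fix $r_0>0$ such that $F'$ is continuous and positive on the closed $r_0$-neighbourhood of $\cQ$. With $\psi_\tau(e)=\tau-I(e\le q_\tau)$, Knight's identity reads
\[
D_\tau(e,x)=\int_0^x\{I(e\le q_\tau+s)-\tau\}\,ds=-x\psi_\tau(e)+H_\tau(e,x).
\]
Here $H_\tau(e,x)=|x-(e-q_\tau)|$ if $e-q_\tau$ lies between $0$ and $x$, and it is zero otherwise (for $e\ne q_\tau$). Both $D_\tau$ and $H_\tau$ are convex in $x$ and bounded by $|x|$ in absolute value. For $e\sim F$ their common mean is $m(q_\tau,x)$, where
\begin{equation}\label{m}
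m(q,x):=\int_0^x\{F(q+s)-F(q)\}\,ds .
\end{equation}
The ratio $m(q,x)/x^2$ extends to a bounded continuous function on $\cQ\times\R$, with value $F'(q)/2$ at $x=0$.

Let $\cC$ be the space of continuous functions on $\cT\times\R^{p+1}$ with locally uniform convergence. We write $v=(b,u)\in\R\times\R^p$.

\subsection*{Auxiliary results}

The first lemma is a self-normalized form of the large-shock approximation of Davis and Resnick (1985). It needs no regular variation.

\begin{lemma}\label{sparse}
Let $\nu\in\{1,2\}$, $E|\eps_t|^\nu=\infty$ and $E\log^+|\eps_t|<\infty$. Put $N_T=\sum_{t=1}^T|\eps_t|^\nu$. Let $Y_t=\sum_{j\in\mathbb Z}A_j\eps_{t+j}$, where the vectors $A_j$ decay geometrically. There are integers $J_T\to\infty$ and random sets $\cD_T$ such that the blocks $[s-J_T,s+J_T]$, $s\in\cD_T$, are disjoint subsets of $[1,T]$, and
\[
J_T|\cD_T|=o_p(T),\qquad\sum_{s\in[1,T]\setminus\cD_T}|\eps_s|^\nu=o_p(N_T),\qquad\sum_{t=1}^T|Y_t-\tilde Y_t|^\nu=o_p(N_T).
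\]
Here $\tilde Y_{s-j}=A_j\eps_s$ for $s\in\cD_T$ and $|j|\le J_T$, and $\tilde Y_t=0$ at all other dates.
\end{lemma}

\begin{proof}
Since $N_T/T\to\infty$ a.s., there are constants $h_T\to\infty$ with $Th_T^\nu=o_p(N_T)$. Call $s\in[1,T]$ large if $|\eps_s|>h_T$, and let $p_T\to0$ be the probability of this event. Choose $J_T\to\infty$ with $J_T(p_T+1/T)\to0$. Let $\cD_T$ consist of the large dates in $(J_T,T-J_T]$ with no other large date within distance $2J_T$. The blocks are disjoint, and $E|\cD_T|\le Tp_T$ gives the first claim.

Put $\omega_s=|\eps_s|^\nu/N_T$. Exchangeability gives $E\omega_s\le1/T$ and $E[\omega_sI(t\text{ large})]\le p_T/(T-1)$ for $t\ne s$. The large dates outside $\cD_T$ thus have expected total weight at most $2J_T/T+4J_TTp_T/(T-1)\to0$. The dates that are not large have total weight at most $Th_T^\nu/N_T$. This proves the second claim.

Split $Y-\tilde Y$ into three parts and take $\ell^\nu$ norms over $[1,T]$. Shocks dated outside $[1,T]$ contribute at most $C\sum_{i\ge0}\varrho^i(|\eps_{-i}|+|\eps_{T+1+i}|)$ for some $\varrho<1$. This is $O_p(1)$ by the logarithmic moment. Shocks in $[1,T]\setminus\cD_T$ contribute $o_p(N_T^{1/\nu})$, by Young's convolution inequality and the second claim. By the same inequality, the terms with $s\in\cD_T$ and $|j|>J_T$ contribute at most $N_T^{1/\nu}\sum_{|j|>J_T}|A_j|$.
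\end{proof}

\begin{lemma}\label{tight}
Assume (A2) and fix $K$. Consider all finite sums $R(\tau,v)=\sum_iD_\tau(e_i,z_i'v)$ such that, for some filtration, $e_i\sim F$ is $\cF_i$-measurable and independent of $\cF_{i-1}$, $z_i$ is $\cF_{i-1}$-measurable, and $\sum_i|z_i|^2\le K$. Their laws form a tight family on $\cC$.
\end{lemma}

\begin{proof}
Fix $v$, put $x_i=z_i'v$ and index the process by $q=q_\tau$. Write $R=\sum_im(q,x_i)+M(q)$. The first term is uniformly bounded and equicontinuous in $q$, by the properties of (\ref{m}). The second is a martingale sum with $EM(q)^2\le K|v|^2$.

For $q<q'=q+\delta$ in $\cQ$, the increment $M(q')-M(q)$ is the sum of the conditionally centred variables
\[
\vartheta_i=\int_0^{x_i}I(q+s<e_i\le q'+s)\,ds,\qquad|\vartheta_i|\le\min(|x_i|,\delta).
\]
If $|x_i|\le r_0$, the local bound on $F'$ gives $E[\vartheta_i^2\mid\cF_{i-1}]\le Cx_i^2\delta$. If $|x_i|>r_0$, then $\vartheta_i^2\le x_i^2\delta/r_0$. In both cases $\vartheta_i^4\le x_i^2\delta^2$. Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) yields
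\[
E|M(q')-M(q)|^4\le C\,E\Big(\sum_iE[\vartheta_i^2\mid\cF_{i-1}]\Big)^2+C\sum_iE\vartheta_i^4\le C\delta^2 .
\]
By Kolmogorov's criterion, the processes $R(\cdot,v)$ are tight for each $v$.

Let $A$ be the maximum of $\sup_\tau|R(\tau,v)|$ over the vertices of $[-2n,2n]^{p+1}$. Since $R(\tau,\cdot)$ is convex and vanishes at $0$, we have $|R|\le A$ on this cube. Hence $R(\tau,\cdot)$ is $(2A/n)$-Lipschitz on $[-n,n]^{p+1}$ for every $\tau$. A finite net in $v$ and the Arzel\`a--Ascoli theorem complete the proof.
\end{proof}

Now fix $w\in\W$. Enumerate by $i=1,2,\dots$ the pairs $(k,j)$ with $w_kC_j\ne0$, and write $z_i=w_kC_j$ and $e_i=e_{kj}$. The $i$th term of (\ref{Z}) has its kink on the hyperplane $\cH_i=\{u:z_i'u=e_i-q_\tau\}$.

\begin{lemma}\label{limit}
Under (A2) and (A3), the series in (\ref{Z}) converges in probability in $\cC$, and:
\begin{enumerate}
\item[(a)] almost surely, $\inf_{\tau\in\cT}Z_w(\tau,u)\to\infty$ as $|u|\to\infty$;
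\item[(b)] for each $\tau$, the minimizer $\xi_w(\tau)$ is almost surely unique and nonzero;
\item[(c)] under (\ref{U}), almost surely the minimizer is unique for all $\tau\in\cT$;
\item[(d)] if $w\ne0$, then $P(\xi_w(\tau)\in\bigcup_i\cH_i)>0$ for each $\tau$.
\end{enumerate}
If $w$ has infinitely many nonzero entries, (a)--(c) do not require $\phi_p\ne0$.
\end{lemma}

\begin{proof}
We have $\sum_i|z_i|^2\le\tr\Omega$. Finite sums of terms with $i>n$ are tight by Lemma~\ref{tight}. At a fixed point their means and variances are $O(\sum_{i>n}|z_i|^2)$. So the series is Cauchy in probability in $\cC$. Let $R_n$ be its remainder after $n$ terms. Then $R_n\to0$ a.s.\ along a subsequence, and each $R_n(\tau,\cdot)$ is convex and vanishes at $0$. In particular, $Z_w(\tau,\cdot)$ is not affine on any segment that crosses some $\cH_i$ transversally.

\emph{Proof of (a).} For $|h|=1$ and $M\ge1$, convexity gives $R_n(\tau,Mh)\ge MR_n(\tau,h)$. If $\sigma_w>0$, take $n=0$; the quadratic term then dominates. If $\sigma_w=0$, choose $k$ with $w_k\neq0$. Since $|D_\tau(e,x)-\rho_\tau(-x)|\le2|e-q_\tau|$, for all large $n$ we have
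\[
\liminf_{M\to\infty}\inf_{\tau,|h|=1}\frac{Z_w(\tau,Mh)}M\ge\inf_{\tau,|h|=1}\sum_{j\le p}\rho_\tau(-w_kC_j'h)-\sup_{\tau,|h|=1}|R_n(\tau,h)| .
\]
The first term on the right is positive, and the second tends to zero along the subsequence.

\emph{Proof of (b).} Fix $\tau$ and write $Z=Z_w(\tau,\cdot)$. Almost surely,
\begin{equation}\label{dec}
Z(u)=-u'\zeta+\sum_iH_\tau(e_i,z_i'u)+\tfrac12\sigma_w^2f_\tau u'\Omega u,\qquad
\zeta=\sum_iz_i\psi_\tau(e_i)+\sigma_w\Omega^{1/2}B(\tau).
\end{equation}
We record two facts.

First, $h'\zeta$ has no atoms for any $h\ne0$. This is clear if $\sigma_w>0$. Otherwise $w\ne0$, and infinitely many $h'z_i$ are nonzero, either because $\phi_p\ne0$ or because $w$ has infinitely many nonzero entries. By L\'evy (1931), a convergent series of independent variables has no atoms if the product of their largest point masses is zero. Here infinitely many of these masses equal $\max(\tau,1-\tau)$.

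Second, $Z$ is differentiable off $\bigcup_i\cH_i$. At such a point $u$, the quotient $\{Z(u+sh)+Z(u-sh)-2Z(u)\}/s$ is a convergent sum of nonnegative terms, each decreasing to zero as $s\downarrow0$. Hence the quotient tends to zero.

The origin a.s.\ lies on no $\cH_i$, and the gradient there is $-\zeta\ne0$. So $0$ is not a minimizer. For uniqueness there are three cases.

If $\sigma_w>0$, then $Z$ is strictly convex.

If $\sum_k|w_k|=\infty$, the second Borel--Cantelli lemma and (A2) show that, for each $j\le p$, the numbers $(e_{kj}-q_\tau)/w_k$ with $w_k\neq0$ are a.s.\ dense in $\R$. On any segment, $C_j'u$ is nonconstant for some $j\le p$. Every segment therefore crosses some $\cH_i$, and $Z$ is again strictly convex.

Finally, let $\sigma_w=0$ and $\sum_k|w_k|<\infty$. Since $P(|e_i-q_\tau|\le M|z_i|)\le CM|z_i|$, a.s.\ each ball meets finitely many $\cH_i$. Only finitely many terms $H_\tau$ in (\ref{dec}) are then nonzero on a given ball. For each finite set $I$ such that $\{z_i:i\in I\}$ does not span $\R^p$, fix $h_I\ne0$ orthogonal to these vectors. Suppose that $u$ is a minimizer and that $I=\{i:u\in\cH_i\}$ is such a set. Then $Z$ is differentiable at $u$ along $h_I$, with derivative zero. By (\ref{dec}), $h_I'\zeta$ is a finite sum of terms $\pm h_I'z_i$. There are countably many such sets and sums, all nonrandom, so this event has probability zero. Thus the normals of the hyperplanes through any minimizer span $\R^p$. A segment of minimizers would cross one of them at its midpoint, which is impossible.

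\emph{Proof of (c).} The case $\sigma_w>0$ is clear. Otherwise we may suppose that the $\limsup$ in (\ref{U}) is infinite along positive $k$. Fix $j\le p$ and rationals $a<b$, and choose $k_0$ with $w_{k_0}(|a|+|b|)\le r_0$. For $n>k_0$, take a grid in $\cQ$ of mesh $w_n(b-a)/4$. Suppose that for every grid point $q$ there is $k\in[k_0,n]$ with $(e_{kj}-q)/w_k$ in the open middle half of $(a,b)$. Then for every $q\in\cQ$ there is $k$ with $(e_{kj}-q)/w_k\in(a,b)$. The supposition fails with probability at most $Cw_n^{-1}\exp\{-c(n-k_0)w_n\}$, whose $\liminf$ is zero. So the denseness used in (b), and with it strict convexity, holds for all $\tau$ simultaneously.

\emph{Proof of (d).} This was already shown in the third case of (b). In the other two cases, choose $M$ with $P(\inf_{|u|=M}Z(u)>1)>0$. There are infinitely many $z_i$ and they tend to zero, so we can choose $i$ with $2M|z_i|\le\min(1,r_0)$. Let $Z^{(i)}$ be $Z$ without its $i$th term. It is strictly convex and independent of $e_i$. The event $\mathcal A=\{\inf_{|u|=M}Z^{(i)}(u)>M|z_i|\}$ has positive probability. On $\mathcal A$, the functions
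\[
Z^{(i)}(u)-\tau z_i'u\qquad\text{and}\qquad Z^{(i)}(u)+(1-\tau)z_i'u
\]
have unique minimizers $u^+$ and $u^-$, both of norm less than $M$. After adding a constant to each function, their maximum is $Z$.

If $u^+=u^-$, this point minimizes $Z$, and $Z^{(i)}$ has two different subgradients there. So $Z$ is not differentiable at $\xi_w(\tau)$, which must lie on some hyperplane.

If $u^+\ne u^-$, adding the two minimizing inequalities gives $z_i'u^-<z_i'u^+$. Both numbers lie in $[-r_0,r_0]$, so $e_i-q_\tau$ falls strictly between them with positive conditional probability. In that event $\xi_w(\tau)\in\cH_i$. Indeed, $z_i'\xi_w(\tau)<e_i-q_\tau$ would force $\xi_w(\tau)=u^+$, and the reverse inequality would force $\xi_w(\tau)=u^-$. Both are contradictions.
\end{proof}

\subsection*{Proof of Theorem~\ref{main}}

The vectors $\hat v_T(\tau)$ and $v_w(\tau)$ minimize, respectively,
\[
\bar Z_T(\tau,v):=\sum_{t=1}^TD_\tau\Big(\eps_t,\frac b{\sqrt T}+\frac{X_t'u}{V_T}\Big),\qquad
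\bar Z_w(\tau,v):=Z_w(\tau,u)-bB_0(\tau)+\tfrac12f_\tau b^2 .
\]
Work along a subsequence on which $(W_T,V_T/a_T)\Rightarrow(w,V)$. Steps 1--4 show that
\begin{equation}\label{conv}
(W_T,V_T/a_T,\bar Z_T)\Rightarrow(w,V,\bar Z_w)\qquad\text{in }\W\times[0,\infty]\times\cC .
\end{equation}

\emph{Step 1: the Laplace transform of the limit.} Fix a functional $\ell(R)=\sum_{l\le m}\lambda_lR(\tau_l,v_l)$. For $z\in\R^{p+1}$ and $e\sim F$, put
\[
\Lambda(z)=\log E\exp\Big\{\sum_l\lambda_lD_{\tau_l}(e,z'v_l)\Big\}.
\]
The exponent is bounded by $C|z|$, and its mean by $C|z|^2$. By Jensen's inequality and Hoeffding's lemma, $|\Lambda(z)|\le C|z|^2$. Near zero, $\Lambda$ equals the mean plus half the variance plus $O(|z|^3)$. Using (\ref{m}) and $EH_\tau(e,x)^2\le C|x|^3$, we obtain $\Lambda(z)=z'Qz+\Psi(z)$. Here $\Psi$ is continuous, $\Psi(z)=o(|z|^2)$ at zero, and
\[
Q=\tfrac12\sum_l\lambda_lf_{\tau_l}v_lv_l'+\tfrac12\sum_{l,n}\lambda_l\lambda_n(\tau_l\wedge\tau_n-\tau_l\tau_n)v_lv_n' .
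\]
For fixed $w$, the Gaussian and quadratic terms of $\bar Z_w$ contribute $\tr\{Q\diag(1,\sigma_w^2\Omega)\}$ to the log-Laplace transform. The series contributes $\sum_{k,j}\Lambda(0,w_kC_j)$. Passing to the limit in the series is justified by uniform integrability, which follows from the bound on $\Lambda$ applied to $2\ell$. Therefore
\begin{equation}\label{L}
\log Ee^{\ell(\bar Z_w)}=\mathcal L(w):=\tr\{Q\diag(1,\Omega)\}+\sum_{k,j}\Psi(0,w_kC_j).
\end{equation}

For arrays $(z_i)$ and $(\tilde z_i)$ whose sums of squares are bounded by a fixed constant,
\begin{equation}\label{cont}
\sup_i|z_i-\tilde z_i|\to0\quad\Longrightarrow\quad\sum_i\Psi(z_i)-\sum_i\Psi(\tilde z_i)\to0 .
\end{equation}
Indeed, the indices with $|z_i|\le\delta$ eventually contribute at most $C\sup_{0<|z|\le2\delta}|\Psi(z)|/|z|^2$. There are at most $C/\delta^2$ other indices, and $\Psi$ is uniformly continuous on bounded sets.

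By (\ref{cont}), $\mathcal L$ is continuous on $\W$. The laws of $\bar Z_w$, $w\in\W$, are tight by Lemma~\ref{tight}. Hence they depend continuously on $w$.

\emph{Step 2: a predictable normalization.} Let $p_T=T^{-3/4}$, and let $h_T$ be a $(1-p_T)$-quantile of $|\eps_t|$. It is positive for large $T$. Splitting an atom if necessary, write $F=(1-p_T)F_0+p_TF_1$, where $F_0$ is carried by $\{|x|\le h_T\}$ and $F_1$ by $\{|x|\ge h_T\}$. For $1\le t\le T$, take $\delta_t,\delta_t^*\sim\mathrm{Bernoulli}(p_T)$, $\eta_t\sim F_0$ and $\chi_t,\chi_t^*\sim F_1$. These variables are independent of each other and of $(\eps_s)_{s>T}$. We realize the sample, and a second sequence with law $F$, as
\[
\eps_t=\delta_t\chi_t+(1-\delta_t)\eta_t,\qquad e_t=\delta_t^*\chi_t^*+(1-\delta_t^*)\eta_t .
\]
Let $\cG=\sigma(\delta_t,\chi_t:1\le t\le T)$ and $U_T^2=E[V_T^2\mid\cG]$. Then
\[
\operatorname{Var}(V_T^2\mid\cG)\le h_T^2U_T^2,\qquad U_T^2\ge h_T^2\sum_t\delta_t,\qquad\sum_t\delta_t\pto\infty .
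\]
Hence $h_T/U_T\pto0$ and, by Chebyshev's inequality, $V_T/U_T\pto1$.

Let $W_T^\circ\in\W$ list the values $\delta_t\chi_t/U_T$. It is $\cG$-measurable. Monotone rearrangement is a contraction in the supremum norm, so $W_T^\circ-W_T\pto0$ uniformly.

Run time backwards from $T$ to $1$, with the filtration
\[
\cF_t=\cG\vee\sigma(\eps_s:s>T)\vee\sigma(\eta_s,\delta_s^*,\chi_s^*:t\le s\le T).
\]
The vector $z_t:=(T^{-1/2},X_t/U_T)$ is $\cF_{t+1}$-measurable. The variable $e_t$ is $\cF_t$-measurable and independent of $\cF_{t+1}$.

\emph{Step 3: the regressors.} We claim that
\begin{equation}\label{lln}
\sum_tz_tz_t'\pto\diag(1,\Omega),\qquad\sum_t\Lambda(z_t)-\mathcal L(W_T)\pto0 .
\end{equation}
If the variance is finite, the first limit follows from the ergodic theorem. The second follows because $\max_t|z_t|\pto0$ and $W_T\pto0$.

If the variance is infinite, apply Lemma~\ref{sparse} with $\nu=2$ to $X_t$. The blocks are disjoint, so
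\[
V_T^{-2}\sum_t\tilde X_t\tilde X_t'=V_T^{-2}\sum_{s\in\cD_T}\eps_s^2\sum_{j\le J_T}C_jC_j'\pto\Omega .
\]
Only $o_p(T)$ of the $\tilde X_t$ are nonzero, so $\sum_t|\tilde X_t|=o_p(\sqrt TV_T)$ by the Cauchy--Schwarz inequality. Since $\sum_t|X_t/U_T-\tilde X_t/V_T|^2\pto0$, the first limit follows.

Next, (\ref{cont}) lets us replace $z_t$ by $(0,\tilde X_t/V_T)$ in $\sum_t\Psi(z_t)$. Up to zero entries, this array is obtained from $\{(0,\eps_sC_j/V_T):1\le s\le T,\ j\ge1\}$ by deleting the entries with $s\notin\cD_T$ or $j>J_T$. The deleted entries are uniformly $o_p(1)$. A second use of (\ref{cont}) proves (\ref{lln}).

\emph{Step 4: convergence of the objective.} Put $K=2+\tr\Omega$ and
\[
\tilde z_t=z_t\,I\Big(\sum_{s=t}^T|z_s|^2\le K\Big),\qquad R_T(\tau,v)=\sum_tD_\tau(e_t,\tilde z_t'v).
\]
By (\ref{lln}), $\tilde z_t=z_t$ for all $t$ with probability tending to one. By Lemma~\ref{tight}, $R_T$ is tight.

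Replacing $e_t$ by $\eps_t$ changes $R_T$ by at most $2|v|\sum_t(\delta_t+\delta_t^*)|z_t|$. We show that this sum is $o_p(1)$. The $\delta_t^*$ are independent of the $z_t$, so their part has conditional mean $O_p(p_T\sqrt T)=o_p(1)$. For the other part, exchangeability and $\sum_s|\eps_s|\le\sqrt TV_T$ give
\[
E[\delta_t|\eps_s|/V_T]\le p_T\sqrt T/(T-1)\qquad(s\ne t,\ 1\le s,t\le T).
\]
Thus $\sum_t\delta_t\sum_{j\le T-t}|C_j||\eps_{t+j}|/V_T$ has mean $O(T^{-1/4})$. Shocks dated after $T$ contribute $O_p(1)/V_T$, and $T^{-1/2}\sum_t\delta_t\pto0$. Together with $U_T/V_T\pto1$ and tightness, this gives $\bar Z_T-R_T\pto0$ in $\cC$.

We identify the limit by a Laplace-transform version of the principle of conditioning (Jakubowski, 1986). Let $\mathcal E_T=\exp\{\ell(R_T)-\sum_t\Lambda(\tilde z_t)\}$. Successive conditioning gives $E[\mathcal E_T\mid\cG]=1$. The same identity for $2\ell$ gives $E\mathcal E_T^2\le e^{CK}$. By (\ref{lln}) and the uniform continuity of $\mathcal L$, the bounded variables $\sum_t\Lambda(\tilde z_t)$ and $\mathcal L(W_T^\circ)$ differ by $o_p(1)$. For any positive continuous $\varphi$ on $\W\times[0,\infty]$, it follows that
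\begin{align*}
E\big[\varphi(W_T^\circ,U_T/a_T)e^{\ell(R_T)}\big]
&=E\big[\varphi(W_T^\circ,U_T/a_T)e^{\mathcal L(W_T^\circ)}\mathcal E_T\big]+o(1)\\
&=E\big[\varphi(W_T^\circ,U_T/a_T)e^{\mathcal L(W_T^\circ)}\big]+o(1)\to E\big[\varphi(w,V)e^{\ell(\bar Z_w)}\big].
\end{align*}
The last step uses (\ref{L}). Apply the continuity theorem for moment generating functions under the probability measures weighted by $\varphi$. This gives joint finite-dimensional convergence, and tightness gives (\ref{conv}).

\emph{Step 5: parts (i)--(iii).} We use the standard convexity argument, as in Knight (1989) and Davis, Knight and Liu (1992). Let $Z_n\to Z$ in $\cC$, where all the functions are convex in $v$ and vanish at $v=0$. Suppose that $\inf_{\tau,|v|=M}Z(\tau,v)>0$ for some $M$. For large $n$, all minimizers of all the $Z_n(\tau,\cdot)$ then lie in the ball of radius $M$. If $\tau_n\to\tau$, every limit point of minimizers of $Z_n(\tau_n,\cdot)$ minimizes $Z(\tau,\cdot)$. So the minimizers converge at each $\tau$ where the limiting minimizer is unique. They converge uniformly if it is unique for all $\tau$.

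By Skorokhod's representation of (\ref{conv}) and Lemma~\ref{limit}(a)--(c), this proves (iii). Since $\xi_w(\tau)\ne0$ a.s., it also proves (i) along the subsequence. Every subsequence has a further subsequence of this kind, so (i) holds in full.

By Step 1, $(W_T,\bar Z_{W_T})\Rightarrow(w,\bar Z_w)$ along the same subsequences. The two expectations in (ii) therefore have the same subsequential limits, which proves (ii).

\emph{Step 6: part (iv).} O'Brien (1980) shows that $\max_t|\eps_t|/V_T\pto0$ if and only if $E[\eps_t^2I(|\eps_t|\le x)]$ is slowly varying. In that case $w=0$, $\sigma_w=1$ and $\xi_w(\tau)=\Omega^{-1/2}B(\tau)/f_\tau$, so (iii) applies.

Otherwise some subsequential limit has $P(w\ne0)>0$. Let $\xi_w(\tau)$ be the minimizer of least norm, which is jointly measurable. By Lemma~\ref{limit}(d) and Fubini's theorem, there is a pair $(k,j)$ for which the random set
\[
\{\tau\in\cT:\ w_k\ne0,\ w_kC_j'\xi_w(\tau)=e_{kj}-q_\tau\}
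\]
has positive Lebesgue measure with positive probability. By Fubini's theorem again, there are distinct fixed $\tau_1,\tau_2,\tau_3$ that all belong to this set with positive probability. On that event, $(C_j'\xi_w(\tau_l))_{l\le3}$ lies in the fixed plane spanned by $(1,1,1)$ and $(q_{\tau_1},q_{\tau_2},q_{\tau_3})$. Since $C_j\ne0$, the vector $(\xi_w(\tau_l))_{l\le3}$ has no density. Its law is thus not a nonsingular Gaussian. \qed

\subsection*{Proof of Corollary~\ref{rv}}

Under (A4), the ordered values of $|\eps_t|/a_T$ converge in law to $(\Gamma_k^{-1/\alpha})_{k\ge1}$, jointly with $V_T^2/a_T^2\Rightarrow V^2=\sum_k\Gamma_k^{-2/\alpha}\in(0,\infty)$. Under (A5), their signs converge jointly to $(s_k)$ (LePage, Woodroofe and Zinn, 1981). Every subsequential limit $w$ therefore has $\sigma_w=0$ and infinitely many nonzero entries. By the last sentence of Lemma~\ref{limit}, the proofs of (i) and (iii) apply without $\phi_p\ne0$.

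Part (i) gives the rate. Part (iii) gives the limit $\xi_w(\tau)/V$, which minimizes $u\mapsto Z_w(\tau,Vu)$. This is (\ref{poisson}). Since $\Gamma_k/k\to1$ a.s., (\ref{U}) holds when $\alpha>1$. \qed

\subsection*{Proofs of Theorem~\ref{mis} and Corollary~\ref{bind}}

Apply Lemma~\ref{sparse} with $\nu=1$ to $Y_t=(y_t,\dots,y_{t-p})'$. Replacing $Y$ by $\tilde Y$ changes $\SRAR_C(\tau,\theta_0,\beta)$ by $o_p(S_T)(1+|\beta|)$, uniformly in all arguments. After the replacement, the residuals at $\theta_0=0$ equal $\eps_sd_j(\beta)$ for $s\in\cD_T$ and $|j|\le J_T$. They are zero at the other $T-o_p(T)$ dates. With probability tending to one, $\theta_0=0$ is therefore optimal for all $\tau\in\cT$ and all $\beta$. Restoring the omitted pairs $(s,j)$ gives, uniformly,
\[
\min_{\theta_0}\SRAR_C(\tau,\theta_0,\beta)=\sum_{s=1}^T\sum_j\rho_\tau(\eps_sd_j(\beta))+o_p(S_T)(1+|\beta|).
\]
The check function is positively homogeneous, is affine in $\tau$, and satisfies $\rho_\tau(-x)=\rho_{1-\tau}(x)$. So the double sum equals $S_TG(\kappa_T(\tau),\beta)$.

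The $p+1$ shifts of $(\gamma_j)$ are linearly independent, and $\kappa_T(\tau)$ lies between $\tau$ and $1-\tau$. Hence $G(\kappa_T(\tau),\beta)\ge c(1+|\beta|)$ on $\cT$. This proves the theorem.

It follows that $\hat\beta_C(\tau)=O_p(1)$ and $G(\kappa_T(\tau),\hat\beta_C(\tau))-g(\kappa_T(\tau))\pto0$. By the continuity of $G$, in every joint subsequential limit of $(\kappa_T(\tau),\hat\beta_C(\tau))$ the second component minimizes $G(\kappa,\cdot)$. This proves the corollary. \qed

\subsection*{Proof of Theorem~\ref{sel}}

\emph{Part (i).} In the correct direction, the residual filter has coefficient $1$ at lag zero for every $\beta$. All its other coefficients vanish at $\beta=\bphi$. The analogue of $g(\kappa)$ is therefore $\kappa$, and $\int_0^1\kappa_T(\tau)\,d\tau=1/2$. Both SRAR curves are bounded by $\sum_t|y_t|=O_p(S_T)$, so Theorem~\ref{mis} can be integrated over $(0,1)$. We obtain
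\begin{equation}\label{diff}
\frac{\SRAR_C(1/2)-\SRAR_N(1/2)}{S_T}\pto g(\tfrac12)-\tfrac12,\qquad
\frac{\Delta_T}{S_T}=\bar g(\mu_T)-\tfrac12+o_p(1),
\end{equation}
where $\bar g(\mu)=\int_0^1g(\tau\mu+(1-\tau)(1-\mu))\,d\tau$.

Write $P_\beta(z)=1-\sum_i\beta_iz^i$ and $d(z)=\sum_jd_j(\beta)z^j=P_\beta(z)/\phi(z^{-1})$. Jensen's formula gives
\[
\mathcal M(\beta):=\exp\int_0^1\log|d(e^{2\pi\mathrm ix})|\,dx\ge1,
\]
with strict inequality if $P_\beta$ has a zero in $|z|<1$. Also, $\sum_j|d_j|\ge(\sum_jd_j^2)^{1/2}\ge\mathcal M(\beta)$. If $\sum_j|d_j|=1$, then $\mathcal M(\beta)=1$ and $d(z)=\pm z^n$ for some $n$. But then $P_\beta(z)=\pm z^n\phi(z^{-1})$ has a zero in $|z|<1$, a contradiction. Thus $\sum_j|d_j(\beta)|>1$ for all $\beta$. The infimum defining $g(1/2)$ is attained, so $g(1/2)>1/2$.

We next show that $\int_0^1g\ge1/2$. Let $m(\beta)=\max(\sum_jd_j^+,\sum_jd_j^-)=\max_{\kappa\in[0,1]}G(\kappa,\beta)$. Schinzel (1978) proved that every real square matrix $(a_{ij})$ satisfies
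\[
|\det(a_{ij})|\le\prod_i\max\Big(\sum_ja_{ij}^+,\sum_ja_{ij}^-\Big).
\]
Apply this to the $n\times n$ circulant whose first row has entries $\sum_{j\equiv k\ (\mathrm{mod}\ n)}d_j$. Its eigenvalues are the values of $d(z)$ at the $n$th roots of unity, so
\[
\prod_{k=1}^n|d(e^{2\pi\mathrm ik/n})|^{1/n}\le m(\beta).
\]
If $P_\beta$ has no zero on the unit circle, letting $n\to\infty$ gives $m(\beta)\ge\mathcal M(\beta)\ge1$. Such $\beta$ are dense and $m$ is continuous, so $m\ge1$ everywhere.

The function $G$ is affine in $\kappa\in[0,1]$ and convex in $\beta$. The minimax theorem gives $\sup_\kappa g(\kappa)=\inf_\beta m(\beta)\ge1$. Since $g$ is concave and nonnegative, its integral is at least half its supremum. Thus $\int_0^1g\ge1/2$.

Finally, $\bar g$ is concave, $\bar g(0)=\bar g(1)=\int_0^1g\ge1/2$, and $\bar g(1/2)=g(1/2)$. Hence $\bar g(\mu)\ge1/2+c_\phi\min(\mu,1-\mu)$. With (\ref{diff}) and the limits of $\mu_T$ stated in Section~4.1, this proves (i).

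\emph{Part (ii).} For an integrable variable $Y$ with quantile function $Q_Y$, put
\[
\mathcal J(Y)=\int_0^1E\rho_\tau(Y-Q_Y(\tau))\,d\tau=\int_0^1(s-\tfrac12)Q_Y(s)\,ds .
\]
The second expression follows from $E\rho_\tau(Y-Q_Y(\tau))=\int_0^1Q_Y(s)(\tau-I(s<\tau))\,ds$. The functional $\mathcal J$ is continuous in $L^1$. By the Cauchy--Schwarz inequality, $\mathcal J(Y)\le(\operatorname{Var}Y/12)^{1/2}$. For nondegenerate $Y$, equality holds exactly when $Y$ is uniform.

Let $r_t=\phi(L)y_t=\sum_jd_j(\bphi)\eps_{t-j}$. Here $|d(z)|=1$ on the unit circle, so $\sum_jd_j^2=1$. Since $\sum_j|d_j|>1$, at least two coefficients are nonzero. If $\eps_t$ is uniform on $[-1,1]$, then $r_t$ has the same variance and a density that is continuous on $\R$. So $r_t$ is not uniform, and $\mathcal J(r_t)<\mathcal J(\eps_t)$.

Add to each uniform innovation an independent symmetric $\alpha$-stable variable of small scale. Since $\alpha>1$, continuity in $L^1$ preserves the strict inequality. The resulting law is symmetric, has a continuous positive density and satisfies (A4).

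For this law, (\ref{conv}) and Theorem~\ref{main}(i) give $\SRAR_N(\tau)=\sum_t\rho_\tau(\eps_t-q_\tau)+O_p(1)$ for each $\tau\in(0,1)$. Moreover $0\le\SRAR_N(\tau)/T\le S_T/T$, which is uniformly integrable. Therefore $T^{-1}\int_0^1\SRAR_N(\tau)\,d\tau\pto\mathcal J(\eps_t)$.

Evaluate $\SRAR_C$ at $\beta=\bphi$ and $\theta_0=Q_{r_t}(\tau)$. The ergodic theorem gives
\[
T^{-1}\int_0^1\SRAR_C(\tau)\,d\tau\le\mathcal J(r_t)+o_p(1).
\]
Hence $P(\Delta_T<0)\to1$. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, B., Calder, M. and Davis, R.A. (2009). Maximum likelihood estimation for $\alpha$-stable autoregressive processes. \emph{Ann. Statist.} 37, 1946--1982.

Breidt, F.J., Davis, R.A. and Trindade, A.A. (2001). Least absolute deviation estimation for all-pass time series models. \emph{Ann. Statist.} 29, 919--946.

Brockwell, P.J. and Lindner, A. (2010). Strictly stationary solutions of autoregressive moving average equations. \emph{Biometrika} 97, 765--772.

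Cs\"org\H{o}, S., Haeusler, E. and Mason, D.M. (1988). A probabilistic approach to the asymptotic distribution of sums of independent, identically distributed random variables. \emph{Adv. Appl. Math.} 9, 259--333.

Darling, D.A. (1952). The influence of the maximum term in the addition of independent random variables. \emph{Trans. Amer. Math. Soc.} 73, 95--107.

Davis, R.A. (1996). Gauss--Newton and M-estimation for ARMA processes with infinite variance. \emph{Stochastic Process. Appl.} 63, 75--95.

Davis, R.A., Knight, K. and Liu, J. (1992). M-estimation for autoregressions with infinite variance. \emph{Stochastic Process. Appl.} 40, 145--180.

Davis, R.A. and Resnick, S. (1985). Limit theory for moving averages of random variables with regularly varying tail probabilities. \emph{Ann. Probab.} 13, 179--195.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

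Hall, P. and Heyde, C.C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Hecq, A. and Sun, L. (2019). Identification of noncausal models by quantile autoregressions. arXiv:1904.05952.

Hecq, A. and Sun, L. (2021). Selecting between causal and noncausal models with quantile autoregressions. \emph{Stud. Nonlinear Dyn. Econom.}, doi:10.1515/snde-2019-0044.

Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of random variables. \emph{Ann. Probab.} 14, 902--915.

Jin, W. (2023). Quantile autoregression-based non-causality testing. arXiv:2301.02937.

Knight, K. (1989). Limit theory for autoregressive-parameter estimates in an infinite-variance random walk. \emph{Canad. J. Statist.} 17, 261--278.

Koenker, R. and Xiao, Z. (2006). Quantile autoregression. \emph{J. Amer. Statist. Assoc.} 101, 980--990.

Koul, H.L. and Saleh, A.K.Md.E. (1995). Autoregression quantiles and related rank-scores processes. \emph{Ann. Statist.} 23, 670--689.

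LePage, R., Woodroofe, M. and Zinn, J. (1981). Convergence to a stable distribution via order statistics. \emph{Ann. Probab.} 9, 624--632.

L\'evy, P. (1931). Sur les s\'eries dont les termes sont des variables \'eventuelles ind\'ependantes. \emph{Studia Math.} 3, 119--155.

Ling, S. (2005). Self-weighted least absolute deviation estimation for infinite variance autoregressive models. \emph{J. R. Stat. Soc. B} 67, 381--393.

O'Brien, G.L. (1980). A limit theorem for sample maxima and heavy branches in Galton--Watson trees. \emph{J. Appl. Probab.} 17, 539--545.

Schinzel, A. (1978). An inequality for determinants with real entries. \emph{Colloq. Math.} 38, 319--321.

She, R., Dai, L. and Ling, S. (2025). A two-step estimating approach for heavy-tailed AR models with general non-zero median noises. arXiv:2506.11509.

Wu, R. and Cui, Y. (2018). Least tail-trimmed absolute deviation estimation for autoregressions with infinite/finite variance. \emph{Electron. J. Statist.} 12, 941--959.
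\par}

\end{document}
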